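\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Exact Linear Convergence Factors of Monotone and Semi-Monotone Goldstein Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Convergence Factors of Goldstein Line Search}
\institute{}
\maketitle

\begin{abstract}
A Goldstein line search accepts a step by comparing the actual decrease of the objective with the predicted one. For the sum of a smooth strongly convex function and a convex regularizer, Shabani and Breu{\ss} obtained local R-linear convergence of a semi-monotone version, with unspecified constants. We prove global Q-linear convergence and determine the smallest possible contraction factor, both for their strategy and for the classical Goldstein condition. The result is new already for smooth objectives. There the factor is the maximum of three explicit terms, and in contrast to exact line search the worst function need not be quadratic. As consequences we strengthen the theorem of de Klerk, Glineur and Taylor on exact line search, and we find the exact factor of the Armijo rule for its usual parameters. The main tool is a sharp bound on the optimality gap in terms of one gradient and two function values.
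\keywords{Line search \and Goldstein quotient \and Non-smooth optimization \and Q-linear convergence \and Exact worst-case analysis}
\end{abstract}

\section{Introduction}

Descent methods rarely minimize the objective exactly along the search direction. Instead they accept any step that passes a cheap test, such as those of Armijo \cite{arm} or Goldstein \cite{Go}. Non-monotone variants \cite{GLL} weaken the test by means of earlier function values. On strongly convex problems such methods typically converge linearly, and one would like to know how much progress an accepted step really guarantees.

We study this question for the problem
\begin{equation}\label{e:prob}
\min_{x\in\mathbb{R}^n}\; F(x)=f(x)+h(x),
\end{equation}
where $h:\mathbb{R}^n\to\mathbb{R}$ is convex and possibly non-smooth, and $f$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient, $0<\sigma<L$. We write $\kappa=L/\sigma$ for the condition number, $x^*$ for the minimizer, and $E(x)=F(x)-F(x^*)$ for the optimality gap. The \emph{exact factor} of a step size rule is the smallest $\varrho$ such that $E(x_{k+1})\le\varrho E(x_k)$ holds for all such problems, all runs obeying the rule, and all $k$.

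\medskip\noindent
{\bf Our contribution and relation to previous work.}
Our starting point is the semi-monotone Goldstein strategy of Shabani and Breu{\ss} \cite{SB25}, which extends \cite{NK,SB23}. Their main result \cite[Theorem 3]{SB25} says that if the iterates converge to $x^*$, then the gaps, the distances to $x^*$ and the search directions tend to zero R-linearly, at an unspecified rate. Linear convergence along proximal directions is also known for the Armijo rule \cite{LW,TY}. A recent convergence theory of non-monotone proximal methods is given in \cite{Grippo27}.

Exact factors have been found for other step size choices, mostly by performance estimation \cite{DT,THG17}. For $h=0$ and exact line search, de Klerk, Glineur and Taylor \cite{dKGT} obtained $((\kappa-1)/(\kappa+1))^2$. Taylor, Hendrickx and Glineur \cite{THG18} treated the proximal gradient method with a fixed or exactly optimized parameter; see \cite{PL26} for prescribed steps under a Polyak--{\L}ojasiewicz inequality. For inexact line searches we know only of upper bounds. For $h=0$, the efficiency estimate of Neumaier and Kimiaei \cite{NK} leads to the factor $1-4\vartheta(1-\vartheta)/\kappa$ for a step with Goldstein quotient $\vartheta$. Tan, Varvitsiotis and Tan \cite{TVT} derived bounds for the Armijo, Goldstein and Wolfe rules from sum-of-squares certificates.

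In this paper we determine the exact factors of both the Goldstein condition and the semi-monotone strategy (Theorem~\ref{t:main}). The estimates hold from the first iteration, and convergence is not assumed. For example, if $h=0$ and $(5-\kappa)/8\le\vartheta\le(5-1/\kappa)/8$, then steps with quotient $\vartheta$ have the exact factor
\[
1-\frac{16\,\vartheta(1-\vartheta)\,\kappa}{(\kappa+1)^2}.
\]
Outside this range two further terms appear, which come from non-quadratic functions. For large $\kappa$ the guaranteed decrease is up to four times that given by \cite{NK}. For the Armijo rule with step halving it is asymptotically eight times that given by \cite{TVT}. Matching examples in dimension at most four show that no further improvement of these factors is possible.

\section{Review of Goldstein Techniques}

Let $\cF$ be the class of differentiable functions, in any dimension, with
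\begin{equation}\label{e:class}
\frac{\sigma}{2}\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac{L}{2}\|y-x\|^2
\end{equation}
for all $x,y$. Minimizing the lower bound over $y$ gives the familiar estimate
\begin{equation}\label{e:PL}
f(x)-\min f\le\frac{1}{2\sigma}\|\nabla f(x)\|^2 .
\end{equation}
We write $F_k=F(x_k)$, $E_k=E(x_k)$ and $s_+=\max\{s,0\}$.

The iteration is $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$ and
\begin{equation}\label{e:dir}
d_k=\prox_{\tau_kh}\big(x_k-\tau_k\nabla f(x_k)\big)-x_k,\qquad 0<\tau_{\min}\le\tau_k\le\tau_{\max}<\infty .
\end{equation}
Here $\prox_{\tau h}(x)=\argmin_y\{\tau h(y)+\frac12\|x-y\|^2\}$, which is a non-expansive map. We have $d_k=0$ only at $x^*$, where the iteration stops. The predicted change and the Goldstein quotient are
\[
\Delta_k=\nabla f(x_k)^Td_k+h(x_k+d_k)-h(x_k),\qquad
\nu(\alpha)=\frac{F(x_k+\alpha d_k)-F_k}{\alpha\Delta_k}.
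\]
For $0<\theta_1\le\theta_2<1$, the \emph{Goldstein condition} is
\begin{equation}\label{e:gold}
\theta_1\le\nu(\alpha_k)\le\theta_2 .
\end{equation}

The strategy of \cite{SB25} uses a memory length $N\ge1$, weights $\eta_k\in[0,1]$, and integers $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,N-1\}$. They define a reference value and a relaxed quotient,
\[
R_k=\eta_k\max_{0\le j\le m(k)}F_{k-j}+(1-\eta_k)F_k,\qquad
\lambda(\alpha)=\frac{F(x_k+\alpha d_k)-R_k}{\alpha\Delta_k}.
\]
The analysis in \cite{SB25} rests on the two \emph{semi-monotone conditions}
\begin{gather}
\nu(\alpha_k)\,|1-\lambda(\alpha_k)|\ge\theta,\label{e:sm1}\\
F_{k+1}-R_k\ge\alpha_k\Delta_k-\frac L2\alpha_k^2\|d_k\|^2 .\label{e:sm2}
\end{gather}
We take $0<\theta<1/4$; for $\theta>1/4$ and $h=0$ no first step would be admissible. The two solutions of $\nu(1-\nu)=\theta$ are denoted by $\nu_\pm=(1\pm\sqrt{1-4\theta})/2$.

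\section{Splitting of the Proximal Step}

We first show that the regularizer affects a single step essentially through one scalar. The iteration index is dropped, and $x\ne x^*$. For $f\in\cF$ with $g=\nabla f(x)\neq0$, define the \emph{mean curvature} $\ell(t)\in[\sigma,L]$, $t>0$, by
\begin{equation}\label{e:ell}
f(x-tg)=f(x)-t\|g\|^2+\frac{\ell(t)}{2}\,t^2\|g\|^2 .
\end{equation}
This is a form of the directional smoothness studied in \cite{Mish}.

\begin{lemma}\label{l:split}
Put $g=-d/\tau$. There are $w\ge1$ and $\tilde f\in\cF$ with $\tilde f\le F$, $\nabla\tilde f(x)=g$ and $F(x)-\tilde f(x)=\tau(w-1)\|g\|^2$. With $t=\alpha\tau$ and the mean curvature $\ell$ of $\tilde f$, we have:
\begin{itemize}
\item[P1.] $\alpha\Delta=-tw\|g\|^2$.
\item[P2.] $E(x)\le\tilde f(x)-\min\tilde f+\tau(w-1)\|g\|^2\le\big(\frac1{2\sigma}+\tau(w-1)\big)\|g\|^2$.
\item[P3.] If $\alpha\le1$, then $1-\nu(\alpha)\le t\ell(t)/(2w)$.
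\item[P4.] If $\alpha\ge1$, then $\alpha|\Delta|\ge\min\{1,2\sigma\tau\}E(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x^+=x+d$. The optimality condition of the proximal step gives $s=g-\nabla f(x)\in\partial h(x^+)$. Set $\tilde f(y)=f(y)+h(x^+)+s^T(y-x^+)$. Then $\tilde h=F-\tilde f$ is convex, non-negative, and zero at $x^+$. Define $w$ by $\tilde h(x)=\tau(w-1)\|g\|^2$.

Since $\tilde h(x)=h(x)-h(x^+)+s^Td$, we have $\Delta=g^Td-\tilde h(x)$, which is P1. Property P2 follows from $\tilde f\le F$ and \eqref{e:PL}. For $\alpha\le1$, convexity gives $\tilde h(x+\alpha d)\le(1-\alpha)\tilde h(x)$. Hence
\begin{equation}\label{e:dec}
F(x)-F(x+\alpha d)\ge t\Big(w-\frac{t\ell(t)}2\Big)\|g\|^2,
\end{equation}
which is P3. Finally, P2 implies $E(x)\le w\max\{\frac1{2\sigma},\tau\}\|g\|^2$, and P4 follows from P1. \qed
\end{proof}

\begin{remark}\label{r:nu}
As $F$ is strongly convex and $\Delta<0$, the quotient $\nu(\alpha)$ is continuous and strictly decreasing, and it tends to $-\infty$. By P3 its limit at $0$ is at least $1$. So every value in $(0,1)$ is taken at exactly one step size.
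\end{remark}

The next lemma supplies regularizers for which the splitting loses nothing.

\begin{lemma}\label{l:kink}
Let $f\in\cF$ have the minimizer $z$, and let $g=\nabla f(x)$ and $x-z$ be linearly independent. Given $\tau>0$ and $w\ge1$, there are convex piecewise linear functions $h=h_C$, $C\ge0$, for which
\[
d=-\tau g,\qquad|\Delta|=\tau w\|g\|^2,\qquad E(x)=f(x)-f(z)+\tau(w-1)\|g\|^2 .
\]
For $\alpha\le1$ we have $1-\nu(\alpha)=t\ell(t)/(2w)$, where $t=\alpha\tau$ and $\ell$ belongs to $f$. For each $\alpha>1$ we have $\nu(\alpha)\to-\infty$ as $C\to\infty$.
\end{lemma}
\begin{proof}
Put $x^+=x-\tau g$. Choose a linear functional $\pi$ with $\pi(g)=1$ and $\pi(z-x^+)=0$, and let
\[
h(y)=\max\big\{(w-1)\|g\|^2\,\pi(y-x^+),\;-C\,\pi(y-x^+)\big\}.
\]
This function is non-negative and vanishes at $x^+$ and $z$. Thus $\prox_{\tau h}(x^+)=x^+$ and $\min F=f(z)$. All claims now follow from $h(x-tg)=(w-1)\|g\|^2(\tau-t)_++C(t-\tau)_+$. \qed
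\end{proof}

\begin{remark}\label{r:pert}
Linear independence can always be arranged by a small perturbation. Put $\sigma'=(\sigma+L)/2$ and consider $f(y)+\frac\sigma2\zeta_1^2+\frac{\sigma'}2\zeta_2^2$ at the point $(x,\varepsilon,\varepsilon)$. Independence holds for $\varepsilon\ne0$ because $\sigma'\ne\sigma$. As $\varepsilon\to0$, the gradient norm, the gap and the mean curvature tend to those of $f$ at $x$.
\end{remark}

\section{Convergence Analysis}

The usual analysis bounds the step size by assuming the curvature $L$, and then bounds the gap through \eqref{e:PL} by assuming the curvature $\sigma$. No function is extremal for both bounds. We begin by quantifying this conflict exactly.

\subsection{Sharp Bound on the Optimality Gap}

For $t>0$ and $\ell\in[\sigma,L]$ let $a=\sqrt{(L-\ell)/(L-\sigma)}$, $b=\sqrt{(\ell-\sigma)/(L-\sigma)}$, and
\begin{equation}\label{e:Gamma}
\Gamma(t,\ell)=
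\begin{cases}
\frac1L+\big(\frac1\sigma-\frac1L\big)\big(1-Lt(1-a)\big)^2, & t\le\frac1L,\\[4pt]
\frac{L+\sigma-\ell}{L\sigma}, & \frac1L\le t\le\frac1\sigma,\\[4pt]
\frac1\sigma-\big(\frac1\sigma-\frac1L\big)\big(1-\sigma t(1-b)\big)_+^2,\quad & t\ge\frac1\sigma .
\end{cases}
\end{equation}
The formulas agree at $t=1/L$ and $t=1/\sigma$, and $1/L\le\Gamma\le1/\sigma$.

\begin{theorem}\label{t:gap}
Let $f\in\cF$, $g=\nabla f(x)\ne0$ and $t>0$. Then
\begin{equation}\label{e:gap}
f(x)-\min f\le\tfrac12\,\Gamma\big(t,\ell(t)\big)\,\|g\|^2 .
\end{equation}
For every $t>0$ and every prescribed value $\ell(t)\in[\sigma,L]$, equality is attained in dimension at most two.
\end{theorem}
\begin{proof}
After translating and scaling we have $x=0$, $f(0)=0$, $L=1$ and $\|g\|=1$. Put $u=-g$, $M=1-\sigma$ and
\[
\phi(r)=f(r)+u^Tr-\frac\sigma2\|r\|^2 .
\]
Then $\phi$ is convex and satisfies the upper bound in \eqref{e:class} with $M$ in place of $L$. Moreover $0\le\phi(r)\le\frac M2\|r\|^2$ and $\phi(tu)=\frac M2b^2t^2$.

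Let $z$ minimize $f$, so that $\nabla\phi(z)=u-\sigma z$. Define
\[
\bar z=z-\frac{\nabla\phi(z)}{M}=\frac{z-u}{M},\qquad v=\phi(z)-\frac{\|\nabla\phi(z)\|^2}{2M}.
\]
The quadratic upper bound at $z$ reads $\phi(\bar z+r)\le v+\frac M2\|r\|^2$ for all $r$. In particular $v\ge0$. For $s\in[0,1]$ take $r=tu-s\bar z$. Then $tu=(1-s)r+s(\bar z+r)$, and convexity gives
\[
\frac M2b^2t^2\le sv+\frac M2\|tu-s\bar z\|^2 .
\]
With $y=\sigma\bar z$, $V=2\sigma v/M$ and $s=\sigma t\gamma$ this becomes
\begin{equation}\label{e:key}
b^2\le\frac{\gamma}{t}V+\|u-\gamma y\|^2\qquad\text{for }0\le\gamma\le\frac1{\sigma t}.
\end{equation}
Put $P=\|u-y\|^2+V$. Since $u-\sigma z=M(u-y)$, we have
\begin{equation}\label{e:P}
-2\sigma f(z)=1-\|u-\sigma z\|^2-2\sigma\phi(z)=1-MP .
\end{equation}
It remains to bound $P$ from below.

If $1\le t\le1/\sigma$, then $\gamma=1$ in \eqref{e:key} gives $P\ge b^2$.

If $t>1/\sigma$, take $\gamma=1/(\sigma t)<1$. Then $\gamma/t\le\gamma^2$, and so
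\[
b^2\le\gamma^2V+\big(1-\gamma+\gamma\|u-y\|\big)^2\le\big(1-\gamma+\gamma\sqrt P\big)^2 .
\]
Thus $P\ge(1-\sigma t(1-b))_+^2$.

If $t<1$, take $\gamma=\xi/t$ with $0<\xi<1$. Multiplying \eqref{e:key} by $t^2/\xi$ and using $a^2=1-b^2$ gives $2t\,u^Ty-\xi\|y\|^2-V\le a^2t^2/\xi$. Therefore
\begin{align*}
1-P=2u^Ty-\|y\|^2-V&\le\frac{a^2t^2}{\xi}+2(1-t)u^Ty-(1-\xi)\|y\|^2\\
&\le\frac{a^2t^2}{\xi}+\frac{(1-t)^2}{1-\xi}.
\end{align*}
The infimum over $\xi$ is $(at+1-t)^2$. In each of the three cases, inserting the bound into \eqref{e:P} proves \eqref{e:gap}.

For equality we return to general $L$ and take $x=0$. The quadratic
\begin{equation}\label{e:quad}
f(y)=\frac\sigma2y_1^2+\frac L2y_2^2-ay_1-by_2
\end{equation}
has $\|g\|=1$, constant mean curvature $\ell$, and $-2\min f=(L+\sigma-\ell)/(L\sigma)$. This settles the middle case. Next, let $\{A,B\}=\{\sigma,L\}$, $\beta\in[0,1]$ and $\omega=t(1-\beta)$. The function of one variable
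\begin{equation}\label{e:pw}
f(y)=-y+\frac A2y^2+\frac{B-A}2(y-\omega)_+^2
\end{equation}
belongs to $\cF$ and satisfies
\[
\ell(t)=A+(B-A)\beta^2,\qquad-2\min f=\frac1A+\Big(\frac1B-\frac1A\Big)(1-A\omega)_+^2 .
\]
The choices $(A,B,\beta)=(L,\sigma,a)$ and $(\sigma,L,b)$ settle the first and the third case. \qed
\end{proof}

Subtracting $\frac\sigma2\|\cdot\|^2$ and convexifying quadratic upper bounds are standard devices of smooth convex interpolation, cf.\ \cite{THG17}. Piecewise quadratics similar to \eqref{e:pw} are known as worst cases for fixed step sizes \cite{DT,THG17}.

\subsection{Exact Gain in the Smooth Case}

Fix a value $\vartheta\in(0,1)$ of the quotient and write $\delta=1-\vartheta$. For $p>0$ let $\beta_p\in(0,1)$ solve
\begin{equation}\label{e:cubic}
\psi_p(\beta):=\frac{\beta\,(1-(1-p)\beta^2)}{1-\beta}=2\delta .
\end{equation}
This cubic equation has exactly one such root, because $\psi_p(\beta)=\beta(1+\beta)+p\beta^3/(1-\beta)$ increases from $0$ to $\infty$. Define
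\begin{gather}
H_p(\vartheta)=\frac{2p\,\beta_p}{(1-\beta_p)\big(p+(1-p)(1-\beta_p)^2\big)},\nonumber\\
S_0(\vartheta)=\min\Big\{\frac{16(1-\vartheta)\kappa}{(\kappa+1)^2},\;H_{1/\kappa}(\vartheta),\;H_\kappa(\vartheta)\Big\}.\label{e:S0}
\end{gather}
For $h=0$ we have $\alpha|\Delta|=t\|g\|^2$ and $\nu(\alpha)=1-t\ell(t)/2$, where $t=\alpha\tau$ and $g=\nabla f(x)$.

\begin{theorem}\label{t:smooth}
Let $h=0$. If $\nu(\alpha)\le\vartheta$, then $\alpha|\Delta|\ge S_0(\vartheta)E(x)$. There is an example in dimension at most two with equality in both places. Moreover,
\begin{equation}\label{e:mid}
S_0(\vartheta)=\frac{16(1-\vartheta)\kappa}{(\kappa+1)^2}\qquad\text{if}\quad\frac{5-\kappa}8\le\vartheta\le\frac{5-1/\kappa}8 .
\end{equation}
\end{theorem}
\begin{proof}
By Remark~\ref{r:nu} we may shorten the step until $t\ell=2\delta$, where $\ell=\ell(t)$. By Theorem~\ref{t:gap} it suffices to show that $J=2t/\Gamma(t,\ell)\ge S_0(\vartheta)$. If $1/L\le t\le1/\sigma$, then
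\begin{equation}\label{e:kant}
J=\frac{4\delta L\sigma}{\ell(L+\sigma-\ell)}\ge\frac{16\delta\kappa}{(\kappa+1)^2}.
\end{equation}

We treat the other two cases together. If $t<1/L$, scale to $L=1$ and put $p=1/\kappa$, $\beta=a$. If $t>1/\sigma$, scale to $\sigma=1$ and put $p=\kappa$, $\beta=b$. With $q=1-p$ we have in both cases
\[
\ell=1-q\beta^2,\quad t=\frac{2\delta}{\ell},\quad\omega:=t(1-\beta),\quad J=\frac{2pt}{p+q(1-\omega)_+^2},
\]
and $q(1-t)\ge0$. Regard these quantities as functions of $\beta\in[0,1]$. Since $qt$ is strictly increasing, the set where $q(1-t)\ge0$ is an interval $[0,\bar\beta]$, and either $\bar\beta=1$ or $t(\bar\beta)=1$.

Let $Q(s)=p+q(1-s)^2$, which is positive on $[0,1]$. Direct computation gives $t'=2q\beta t/\ell$, $\omega'=-tQ(\beta)/\ell$, and
\[
\beta Q(\omega)-t(1-\omega)Q(\beta)=(\beta-\omega)(1-t+q\beta t).
\]
Wherever $\omega<1$, it follows that
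\[
\frac{J'}{J}=\frac{2q}{\ell Q(\omega)}\Big(\beta Q(\omega)-t(1-\omega)Q(\beta)\Big)
=\frac{2(\beta-\omega)\big(q(1-t)+q^2\beta t\big)}{\ell Q(\omega)} .
\]
So on $(0,\bar\beta)$ the derivative $J'$ has the sign of $\beta-\omega$. This remains true where $\omega\ge1$, since there $t>1$, $q<0$ and $J'=2t'<0$. In turn, $\beta-\omega$ has the sign of $\psi_p(\beta)-2\delta$, and hence of $\beta-\beta_p$. Thus $J$ is minimal on $[0,\bar\beta]$ at $\min\{\beta_p,\bar\beta\}$.

If $\beta_p\ge\bar\beta$, then $t(\bar\beta)=1$, and \eqref{e:kant} applies to $J(\bar\beta)$. If $\beta_p<\bar\beta$, then at the minimum $\omega=\beta_p$, $t=\beta_p/(1-\beta_p)$ and $J=H_p(\vartheta)$. This proves the inequality.

The second alternative requires $q(1-t(\beta_p))>0$, that is, $q(1-2\beta_p)>0$. As $\psi_p(1/2)=(3+p)/4$, this means $\vartheta>(5-p)/8$ for $p<1$, and $\vartheta<(5-p)/8$ for $p>1$. In the range given in \eqref{e:mid}, the bound \eqref{e:kant} therefore holds for all $t$.

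Finally, each of the three terms in \eqref{e:S0} equals $t\|g\|^2/E(x)$ for an example with $t\ell(t)=2\delta$. For the first term take \eqref{e:quad} with $\ell=(L+\sigma)/2$. For $H_p$ take \eqref{e:pw} with $B/A=p$, $\beta=\beta_p$ and $At=\beta_p/(1-\beta_p)$. This proves the equality statement and also \eqref{e:mid}. \qed
\end{proof}

\subsection{Exact Gain in the Non-Smooth Case}

The scalar $w$ of Lemma~\ref{l:split} now enters as a second variable. Define
\begin{gather}
T(\vartheta,\tau)=\inf\Big\{\frac{2tw}{\Gamma(t,\ell)+2\tau(w-1)}\;:\;\sigma\le\ell\le L,\ w\ge1,\ t=\frac{2\delta w}{\ell}\Big\},\label{e:T}\\
S(\vartheta)=\min\big\{1,\;2\sigma\tau_{\min},\;T(\vartheta,\tau_{\max})\big\}.\label{e:S}
\end{gather}
We also need the non-increasing function
\begin{equation}\label{e:chi}
\chi(s)=\min_{w\ge1}\frac{w^2}{1+2s(w-1)}=
\begin{cases}1,&0<s\le1,\\(2s-1)/s^2,\quad&s\ge1.\end{cases}
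\end{equation}
For $s\ge1$ the minimum is attained at $w=2-1/s$. From $\ell\le L$ and $\Gamma\le1/\sigma$ we get $T(\vartheta,\tau)\ge4\delta\chi(\sigma\tau)/\kappa$, so $S(\vartheta)>0$.

\begin{theorem}\label{t:comp}
If $\tau\in[\tau_{\min},\tau_{\max}]$ and $\nu(\alpha)\le\vartheta$, then
\begin{equation}\label{e:comp}
\alpha|\Delta|\ge S(\vartheta)E(x).
\end{equation}
The constant cannot be increased, even if $\nu(\alpha)=\vartheta$ and $n\le4$. Furthermore:
\begin{itemize}
\item[i.] If $2\sigma\tau\le1$, then $T(\vartheta,\tau)=S_0(\vartheta)$.
\item[ii.] If $\vartheta\le\frac12$ and $\kappa\ge8$, then $T(\vartheta,\tau)=4(1-\vartheta)\,\chi\big(\max\{L\tau,\frac{\kappa+1}2\}\big)$ for all $\tau>0$.
\end{itemize}
\end{theorem}
\begin{proof}
For $\alpha\ge1$, \eqref{e:comp} follows from P4. For $\alpha<1$, P3 gives $t\ell(t)\ge2\delta w$. By continuity there is $t_0\in(0,t]$ with $t_0\ell(t_0)=2\delta w$. Now P1, P2 and Theorem~\ref{t:gap} for $\tilde f$ give
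\[
\frac{\alpha|\Delta|}{E(x)}\ge\frac{2t_0w}{\Gamma(t_0,\ell(t_0))+2\tau(w-1)}\ge T(\vartheta,\tau)\ge T(\vartheta,\tau_{\max}).
\]

\emph{Optimality.} It suffices to give examples with $\nu(\alpha)\le\vartheta$. Indeed, shortening the step until $\nu(\alpha)=\vartheta$ only lowers $\alpha|\Delta|/E(x)$.

First let $\tau=\tau_{\min}$. Start from $f(y)=\frac\sigma2y^2$ at $x=1$ and apply Remark~\ref{r:pert} and Lemma~\ref{l:kink}. For any $\alpha>1$, a large $C$ ensures $\nu(\alpha)\le\vartheta$. As $\varepsilon\to0$ and $\alpha\downarrow1$, the ratio $\alpha|\Delta|/E(x)$ tends to $2\sigma\tau w/(1+2\sigma\tau(w-1))$. This equals $2\sigma\tau_{\min}$ for $w=1$ and tends to $1$ as $w\to\infty$.

Next let $\tau=\tau_{\max}$, fix $(\ell,w,t)$ as in \eqref{e:T}, and put $\alpha=t/\tau$. Take $f$ and $x$ with $\ell(t)=\ell$ and equality in \eqref{e:gap}. If $w=1$, then $h=0$ gives $\nu(\alpha)=\vartheta$ and realizes the fraction in \eqref{e:T}. If $w>1$, perturb as in Remark~\ref{r:pert}, and call the new mean curvature $\ell_\varepsilon$. Apply Lemma~\ref{l:kink} with $w_\varepsilon=t\ell_\varepsilon(t)/(2\delta)$, which tends to $w$. For $\alpha\le1$ we get $\nu(\alpha)=\vartheta$, and for $\alpha>1$ a large $C$ gives $\nu(\alpha)\le\vartheta$. As $\varepsilon\to0$, the ratio $\alpha|\Delta|/E(x)$ tends to the fraction in \eqref{e:T}.

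\emph{Statement i.} Theorem~\ref{t:gap}, applied to the extremal example of Theorem~\ref{t:smooth}, shows that $T(\vartheta,\tau)\le S_0(\vartheta)$ for all $\tau$. Conversely, fix $(\ell,w,t)$ as in \eqref{e:T}. Take $f$ and $x$ with $\|g\|=1$, $\ell(t)=\ell$ and equality in \eqref{e:gap}. Consider $f(y)+\frac\sigma2\zeta^2$ at the point $(x,\sqrt{w-1}/\sigma)$. Its squared gradient norm is $w$. Its mean curvature at $t$ is $(\ell+\sigma(w-1))/w\ge2\delta/t$. Twice its gap is $\Gamma(t,\ell)+(w-1)/\sigma$. Hence Theorem~\ref{t:smooth} and $1/\sigma\ge2\tau$ give
\[
2tw\ge S_0(\vartheta)\big(\Gamma(t,\ell)+2\tau(w-1)\big).
\]

\emph{Statement ii.} Assume first that $L\tau\ge(\kappa+1)/2$, that is, $2\tau\ge1/L+1/\sigma$. Since $\delta\ge1/2$, only values $t\ge1/L$ occur in \eqref{e:T}. If $t>1/\sigma$, then $\Gamma\le2\tau$ shows that the fraction is at least $t/\tau\ge8/(L\tau)\ge4\delta\chi(L\tau)$. If $t\le1/\sigma$, the fraction equals
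\[
\frac{4\delta}{\ell}\,\frac{w^2}{\Gamma+2\tau(w-1)}\ge\frac{4\delta}{\tau^2}\,\frac{2\tau-\Gamma}{\ell}
=\frac{4\delta}{\tau^2}\Big(\frac{2\tau-\frac1L-\frac1\sigma}{\ell}+\frac1{L\sigma}\Big)\ge4\delta\chi(L\tau).
\]
Here the first inequality is equivalent to $(\tau w-2\tau+\Gamma)^2\ge0$. Equality holds for $\ell=L$ and $w=2-1/(L\tau)$, where indeed $t\le4/L\le1/\sigma$. For smaller $\tau$, use that $T$ is non-increasing in $\tau$ and that $T\le S_0\le4\delta\chi(\frac{\kappa+1}2)$. \qed
\end{proof}

\subsection{Q-Linear Global Convergence}

We can now state the main result. Define
\begin{align}
\varrho_{\rm G}&=1-\min\big\{\theta_1S(\theta_1),\;\theta_2S(\theta_2)\big\},\label{e:rG}\\
\varrho_{\rm sm}&=1-\min\Big\{\frac{4\theta}{\kappa}\,\chi(\sigma\tau_{\max}),\;\nu_-\min\{1,2\sigma\tau_{\min}\}\Big\}.\label{e:rsm}
\end{align}

\begin{theorem}\label{t:main}
Let $x_0$ be arbitrary and let $d_k$ be given by \eqref{e:dir}. Suppose that either
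\begin{itemize}
\item[(a)] all steps satisfy the Goldstein condition \eqref{e:gold}, and $\varrho=\varrho_{\rm G}$, or
\item[(b)] all steps satisfy the semi-monotone conditions \eqref{e:sm1}, \eqref{e:sm2}, and $\varrho=\varrho_{\rm sm}$.
\end{itemize}
Then $\varrho<1$, and for all $k\ge0$
\begin{gather}
E_{k+1}\le\varrho E_k,\label{e:Q}\\
\|x_k-x^*\|^2\le\frac2\sigma E_0\,\varrho^k,\qquad
\|d_k\|^2\le2\tau_{\max}\max\{1,L\tau_{\max}\}E_0\,\varrho^k .\label{e:R}
\end{gather}
In case (a), and in case (b) with $N\ge2$, the number $\varrho$ is the exact factor for every choice of $\sigma,L,\tau_{\min},\tau_{\max}$ and $\theta_1,\theta_2,\theta$. For problems with $h=0$, the exact factor in case (a) is \eqref{e:rG} with $S_0$ in place of $S$.

In case (b) with $N\ge2$, $\kappa\ge4$ and $2/L\le\tau_{\min}\le\tau_{\max}\le1/\sigma$, we have $\varrho=1-4\theta/\kappa$, and there is a run with $E_{k+1}=\varrho E_k>0$ for all $k\ge1$.
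\end{theorem}
\begin{proof}
\emph{Case (a).} By Remark~\ref{r:nu}, the admissible step sizes form an interval whose end points have the quotients $\theta_2$ and $\theta_1$. The convex function $\alpha\mapsto F(x_k+\alpha d_k)$ takes its maximum over this interval at an end point. There the decrease is $\theta_i\alpha|\Delta_k|$. So \eqref{e:Q} and the exactness of the factor follow from Theorem~\ref{t:comp}, or from Theorem~\ref{t:smooth} if $h=0$.

\emph{Case (b).} We use the notation of Lemma~\ref{l:split} at $x_k$, and abbreviate $\nu=\nu(\alpha_k)$ and $\lambda=\lambda(\alpha_k)$. Condition \eqref{e:sm1} forces $\nu>0$. We also have
\begin{equation}\label{e:lam}
\lambda=\nu+\frac{R_k-F_k}{\alpha_k|\Delta_k|}\ge\nu,\qquad\text{and}\qquad\eqref{e:sm2}\iff\lambda-1\le\frac{Lt}{2w}.
\end{equation}
Suppose that $\lambda>1$ or $\alpha_k\le1$. Then $|1-\lambda|\le Lt/(2w)$ by \eqref{e:lam} and P3. Hence
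\begin{equation}\label{e:eff}
\nu t\ge 2\theta w/L,
\end{equation}
which is the efficiency estimate of \cite{NK,SB25}. By P1, P2 and \eqref{e:chi},
\[
\frac{F_k-F_{k+1}}{E_k}=\frac{\nu tw\|g\|^2}{E_k}\ge\frac{4\theta}\kappa\,\frac{w^2}{1+2\sigma\tau_k(w-1)}\ge\frac{4\theta}\kappa\chi(\sigma\tau_{\max}).
\]
Otherwise $\nu\le\lambda<1$ and $\alpha_k>1$. Then $\nu(1-\nu)\ge\theta$, so $\nu\ge\nu_-$. Now P4 gives $F_k-F_{k+1}\ge\nu_-\min\{1,2\sigma\tau_{\min}\}E_k$. This proves \eqref{e:Q}.

\emph{The estimates \eqref{e:R}.} Strong convexity gives $E_k\ge\frac\sigma2\|x_k-x^*\|^2$. Inequality \eqref{e:dec} with $t=\min\{\tau_k,1/L\}$ gives $E_k\ge t\|d_k\|^2/(2\tau_k^2)$. Both estimates now follow from \eqref{e:Q}.

\emph{Exactness of the second term in \eqref{e:rsm}.} Since $R_0=F_0$, any first step with quotient $\nu_-$ satisfies \eqref{e:sm1} and \eqref{e:sm2}. By Theorem~\ref{t:comp}, the infimum of $(F_0-F_1)/E_0$ over such steps is $\nu_-S(\nu_-)\le\nu_-\min\{1,2\sigma\tau_{\min}\}$.

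\emph{Exactness of the first term for $\sigma\tau_{\max}\le1$.} Let $f(y)=\frac\sigma2y^2$, $h=0$, $x_0\neq0$, and $m(k)=1$ for $k\ge1$. A step with quotient $\nu$ has
\[
t=\frac{2(1-\nu)}\sigma,\qquad\alpha_k|\Delta_k|=4(1-\nu)E_k,\qquad E_{k+1}=(2\nu-1)^2E_k .
\]
Take the first step with quotient $\nu_+$. Take all later steps with the quotient $\hat\nu>\frac12$ given by $\hat\nu(1-\hat\nu)=\theta/\kappa$. Put $\rho=(2\hat\nu-1)^2=1-4\theta/\kappa$. For $k\ge1$ we then have $E_{k+1}=\rho E_k>0$ and $E_k\le\rho E_{k-1}$. Choose
\[
\eta_k=\frac{4(1+\kappa)(1-\hat\nu)^2E_k}{E_{k-1}-E_k}\le\frac{4(1+\kappa)(1-\hat\nu)^2\rho}{1-\rho}=\frac{(1+\kappa)\theta}{\kappa}\,\frac{\rho}{\hat\nu^2}\le2\theta<1 .
\]
By \eqref{e:lam}, $\lambda-1=\kappa(1-\hat\nu)=Lt/2=\theta/\hat\nu$. Thus \eqref{e:sm1} and \eqref{e:sm2} hold with equality.

This run also proves the last assertion of the theorem. Indeed, for $\kappa\ge4$ and $\tau_{\min}\ge2/L$ the second term in \eqref{e:rsm} is at least $4\nu_-/\kappa\ge4\theta/\kappa$.

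\emph{Exactness of the first term for $\sigma\tau_{\max}>1$.} Put $\tau=\tau_{\max}$ and $w=2-1/(\sigma\tau)$, so that $1<w\le\sigma\tau$. Let $f(y)=\frac\sigma2y_1^2+\frac{\sigma'}2y_2^2$ with $\sigma'=(\sigma+L)/2$, and let $x=(1,\varepsilon)$. Take $h$ from Lemma~\ref{l:kink} with $C=0$. The mean curvature $\ell$ is constant. Define $\hat\nu>\frac12$ by $\hat\nu(1-\hat\nu)=\theta\ell/L$, and put
\[
t=\frac{2(1-\hat\nu)w}{\ell}\le\frac w\sigma\le\tau .
\]
The step $\alpha=t/\tau$ has the quotient $\hat\nu$, and $\hat\nu Lt/(2w)=\theta$. By \eqref{e:lam} there is a reference value $R>F(x)$ for which $\lambda=1+Lt/(2w)$. With this value, \eqref{e:sm1} and \eqref{e:sm2} hold. The decrease is $2\theta w^2\|g\|^2/L$, and its ratio to $E(x)$ tends to $\frac{4\theta}\kappa\chi(\sigma\tau)$ as $\varepsilon\to0$.

It remains to produce $x$ and $R$ by an admissible first step. Let $d(y)$ be the direction \eqref{e:dir} at $y$ with parameter $\tau$. This map is Lipschitz with constant $1+(\sigma'\tau-1)=\sigma'\tau$. For $\alpha_0=1/(L\tau)$, the map $y\mapsto x-\alpha_0d(y)$ is therefore a contraction. Let $\bar y$ be its fixed point. Add a variable $\zeta$ and the term $\frac L2\zeta^2$ to $f$, and start at $x_0=(\bar y,\zeta_0)$. The step $\alpha_0$ leads to $x_1=(x,0)$. As $\zeta_0\to\infty$,
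\[
F_0-F_1=\frac L2\zeta_0^2+O(1),\qquad\alpha_0|\Delta_0|=L\zeta_0^2+O(1).
\]
So $\lambda(\alpha_0)=\nu(\alpha_0)\to\frac12$, and the step is admissible for large $\zeta_0$ because $\theta<\frac14$. For large $\zeta_0$ we also have $F_0\ge R$. Then $m(1)=1$ and a suitable $\eta_1\in[0,1]$ give $R_1=R$. \qed
\end{proof}

\begin{remark}
Theorem 1 of \cite{SB25} states the efficiency estimate \eqref{e:eff} without restricting the step size. Its proof uses convexity of the regularizer between $x_k$ and $x_k+d_k$, and so covers $\alpha_k\le1$. For $\alpha_k>1$ the estimate can fail, as our examples show whenever the second term in \eqref{e:rsm} is the smaller one. Theorem~\ref{t:main} includes these steps.
\end{remark}

\section{Consequences and Comparisons}

\subsubsection{Exact Line Search}
The value $\vartheta=\frac12$ lies in the range \eqref{e:mid} for every $\kappa$. For $h=0$, the step with quotient $\frac12$ therefore satisfies
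\[
E_{k+1}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2E_k .
\]
The minimizing step does at least as well, so this implies the bound of \cite[Theorem 1.2]{dKGT}. It shows in addition that minimization along the ray is not needed to reach that factor.

\subsubsection{The Armijo Rule}
Let $h=0$ and $0<r<1$. The Armijo rule selects a step with $\nu(\alpha_k)\ge\theta_1>\nu(\alpha_k/r)$. The bound in \cite{TVT} for this rule is $1-4r\theta_1(1-\theta_1)/\kappa$.

\begin{corollary}
If $\theta_1\le r/2$, the exact factor of the Armijo rule is $1-\theta_1S_0(\theta_1)$, independently of $r$. For $\kappa\ge5$ it equals $1-16\theta_1(1-\theta_1)\kappa/(\kappa+1)^2$.
\end{corollary}
\begin{proof}
If $\nu(\alpha_k)\le\frac12$, apply Theorem~\ref{t:main}(a) with $\theta_2=\frac12$, noting that $\theta_1S_0(\theta_1)\le4\kappa/(\kappa+1)^2=\frac12S_0(\frac12)$. Otherwise Theorem~\ref{t:smooth}, applied to $\alpha_k/r$, gives
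\[
F_k-F_{k+1}\ge\tfrac12\alpha_k|\Delta_k|\ge\tfrac r2S_0(\theta_1)E_k\ge\theta_1S_0(\theta_1)E_k .
\]
The extremal step of Theorem~\ref{t:smooth} with quotient $\theta_1$ obeys the rule by Remark~\ref{r:nu}. The last claim follows from \eqref{e:mid}. \qed
\end{proof}

\subsubsection{Non-Quadratic Worst Cases}
By \eqref{e:kant} and the inequality $1/s\le(L+\sigma-s)/(L\sigma)$ for eigenvalues $s\in[\sigma,L]$, quadratic functions never fall below the first term in \eqref{e:S0}. Neither of the other two terms can be omitted. For $\kappa=4$ and $\vartheta=37/48$ we have $\beta_{1/4}=1/3$ and $H_{1/4}=3/7$, while the first term is $44/75$. For $\kappa=2$ and $\vartheta=17/147$ we have $\beta_2=4/7$ and $H_2=784/267<3$, while the first term is $4160/1323>3$.

\subsubsection{A Test That Does Not Involve $L$}
Condition \eqref{e:sm2} cannot simply be dropped. To see this, take $f(y)=y^2/2$, $h=0$, $\tau_k=1$, $\eta_k=\frac12$, and $m(k)=1$ for $k\ge1$. Make a first step with $x_1\ne0$. From then on $R_k>F_k$, so $\nu(\alpha)\to1$ and $\lambda(\alpha)\to\infty$ as $\alpha\to0$. Hence \eqref{e:sm1} admits steps $\alpha_k\le2^{-k}$, and the iterates tend to a non-zero limit. However, \eqref{e:sm2} may be replaced by one half of \eqref{e:gold}.

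\begin{corollary}
Steps satisfying \eqref{e:sm1} and $\nu(\alpha_k)\le\theta_2$ exist at every iteration if $\theta\le\theta_2^2/8$. If all steps satisfy these two conditions, then $E_k\le\bar\varrho^{\,\lceil k/N\rceil}E_0$ with
\[
\bar\varrho=\max\Big\{1-\nu_-S(\nu_-),\;1-\nu_+S(\nu_+),\;\frac1{1+S(\theta_2)}\Big\}<1 .
\]
\end{corollary}
\begin{proof}
Consider the steps with quotients $\theta_2$ and $\theta_2/2$. Since $\lambda(\alpha)-\nu(\alpha)$ is non-increasing, their values of $\lambda$ differ by at least $\theta_2/2$. So one of them has $\nu|1-\lambda|\ge\theta_2^2/8$.

By \eqref{e:sm1}, the gaps $E_k$ decrease. If $\lambda(\alpha_k)<1$, then $\nu_-\le\nu(\alpha_k)\le\nu_+$, and the estimate of Theorem~\ref{t:main}(a) applies to this step. If $\lambda(\alpha_k)>1$, then Theorem~\ref{t:comp} gives
\[
F_{k+1}\le R_k-\alpha_k|\Delta_k|\le R_k-S(\theta_2)E_{k+1}.
\]
In both cases $E_{k+1}\le\bar\varrho\,E_{\max\{0,k+1-N\}}$, and induction completes the proof. \qed
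\end{proof}

\subsubsection{Sparse Recovery}
The application in \cite{SB25} is $\ell_1$-regularized underdetermined least squares, where $f$ is not strongly convex. On the initial level set this problem still has quadratic growth \cite{BNPS}. That is, $E(x)\ge\frac\sigma2\operatorname{dist}(x,X^*)^2$ for some $\sigma>0$, where $X^*$ is the solution set. The following standard argument transfers the bound of case (b) to any convex problem with this property.

The function $\tilde f\le F$ of Lemma~\ref{l:split} is still convex, so
\[
E(x)\le\tau(w-1)\|g\|^2+\|g\|\sqrt{2E(x)/\sigma}\le\tau(w-1)\|g\|^2+\frac{\|g\|^2}{\sigma}+\frac{E(x)}2 .
\]
Thus $E(x)$ is at most twice the final bound in P2, with $\sigma/2$ in place of $\sigma$. Properties P1 and P3 do not need strong convexity. Hence \eqref{e:Q} holds in case (b) once $\sigma$ is replaced by $\sigma/2$ and the minimum in \eqref{e:rsm} is halved. We do not claim exactness in this setting.

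\section{Conclusion}

We have determined the exact contraction factors of the monotone and the semi-monotone Goldstein line search along proximal gradient directions. They turn the local R-linear result of \cite{SB25} into a global Q-linear one with optimal constants. Exactness refers to the guarantee for a single iteration. For the semi-monotone strategy we have also identified a parameter range in which this guarantee is attained at every iteration after the first, so that the asymptotic rate is optimal as well. For the monotone rule in general, long runs may contract faster on average than the worst single step, and their exact asymptotic rate remains open.

\end{document}
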